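\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\err}{err}

\title{Community Recovery in Graphs with Locality: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Kamath, Suh and Tse found the number of noisy parity measurements needed to recover two communities on a ring, and showed that two fast algorithms attain it. We give a short, self-contained proof of their theorem, for the same algorithms and a wider range of the locality radius. One discrepancy inequality, proved by a union bound, lets us analyze every stage of both algorithms deterministically. The argument also gives the threshold for lines and corrects the one stated for grids.
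\end{abstract}

\section{Introduction}

In community recovery, one tries to split a population into groups using noisy reports of whether two individuals belong together. When the reports concern uniformly random pairs, this is the \emph{Censored Block Model} \cite{ABBS}, whose exact recovery threshold is known \cite{HWX}. In applications such as haplotype phasing, however, only nearby pairs can be measured. Chen, Kamath, Suh and Tse \cite{CKST} proved that on a ring this restriction costs nothing. The threshold is the same as for the complete graph, and two algorithms, Spectral-Expanding and Spectral-Stitching, achieve it without sample splitting.

Each algorithm has a spectral stage, a propagation stage and a refinement stage, and \cite{CKST} uses a different argument for each. The first combines Gaussian symmetrization, the norm bound of Bandeira and van Handel \cite{BvH}, Talagrand's inequality and the Davis--Kahan theorem. The second, for Spectral-Expanding, conditions successively on groups of about $\log^3 n$ vertices. The third decouples the votes and takes a union bound over all possible iterates at all error levels. The converse rests on the method of types.

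We know of no other proof of this theorem, but later papers analyze similar algorithms in other models. Wang, Zhou and So \cite{WZS} treat iterated refinement in the stochastic block model, which has no locality, using a sharp random matrix bound as an input. Gaudio, Niu and Wei \cite{GNW} and Hoeneveld, Otto and Sala \cite{HOS} treat geometric models whose neighborhoods have $O(\log n)$ vertices. They control propagation by successive conditioning. Their refinement step needs each neighborhood to contain at most a small multiple of $\log n$ errors, which does not follow from a small error fraction once neighborhoods are much larger.

This paper shows that a single estimate can serve all three stages. It says that, locally, the noise is small when tested against vectors with entries in $\{0,\pm1\}$. We combine it with two one-line Chernoff bounds, after which each stage takes a paragraph and involves no probability. For the converse we count tied votes, which avoids large deviation theory. No result from random matrix theory or from \cite{CKST} is used.

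Several ideas are borrowed. From \cite{CKST} we keep the local measure of error, the margin of the ideal vote, and the use of a sparse vertex subset in the converse; the last appears earlier in \cite{ABH}. Discrepancy bounds for sparse random graphs, and their use in bounding eigenvalues, go back to Kahn and Szemer\'edi \cite{FKS} and Feige and Ofek \cite{FO}. Our Lemma~\ref{lem:norm} is a crude variant of the converse to the expander mixing lemma of Bilu and Linial \cite{BL}. That majority voting halves the error set when small sets span few edges is an argument of Alon and Kahale \cite{AK}. Our contribution is to make one local bound do all of this work, including the sequential propagation stage.

Section~\ref{sec:model} sets up the problem, Section~\ref{sec:main} states the algorithms and results, and Section~\ref{sec:discussion} discusses their scope. Complete proofs are in the appendices.

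\section{Problem Formulation}\label{sec:model}

\subsection{Sampling Model}

\textbf{Measurement graph.} Let $\mathcal{G}=(\V,\mathcal{E})$ be a graph on $\V=\{1,\dots,n\}$ with unknown labels $\bm X\in\{\pm1\}^n$. Given a radius $1\le r<n$, the \emph{ring} $\mathcal R_r$ joins vertices at cyclic distance at most $r$, and the \emph{line} joins $i\ne j$ if $|i-j|\le r$. The \emph{grid} joins points of $\{1,\dots,\sqrt n\}^2$ at Euclidean distance at most $r$.

\medskip\noindent
\textbf{Samples.} Each edge $(i,j)$ independently receives $\mathsf{Poisson}(\lambda)$ samples. Each sample independently equals $X_iX_j$ with probability $1-\theta$ and $-X_iX_j$ otherwise, where $0<\theta<1/2$ is fixed.\footnote{Majority voting presupposes $\theta<1/2$. If $\theta>1/2$, negate every sample first. If $\theta=1/2$, the samples carry no information.} The sample size is $m=\lambda|\mathcal E|$.

\subsection{Goal: Exact Recovery}

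The samples cannot distinguish $\bm X$ from $-\bm X$. The error probability of an estimator $\psi$ is therefore defined as
\[
P_{\mathrm e}(\psi)=\max_{\bm X}\PP\{\psi\notin\{\bm X,-\bm X\}\}.
\]

\subsection{Notation}

Let $W_{ij}$ be the sum of the samples on $(i,j)$, and let $A_{ij}$ be the first of them. Both are $0$ if the pair has no sample. Put
\[
\rho=1-2\theta,\qquad p=1-e^{-\lambda},\qquad \tau=\tfrac12\log\tfrac{1-\theta}{\theta},\qquad
H=1-e^{-\mathsf{KL}(0.5\|\theta)}=1-2\sqrt{\theta(1-\theta)}.
\]
We write $d_v$ for the degree of $v$ in $\mathcal G$, $\one_S$ for the indicator vector of $S$, $\|\bm x\|_0$ for the support size of $\bm x$, and $\|\bm M\|$ for the spectral norm. Each occurrence of $\sgn(0)$ may be set to $+1$ or $-1$ arbitrarily, and our guarantees hold for all such choices at once.

\section{Main Results}\label{sec:main}

\subsection{Algorithms}\label{sec:alg}

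Both algorithms work along a sequence of overlapping cliques. A \emph{$(w,K)$-chain} is a sequence $\V_1,\V_2,\dots$ of at most $n$ cliques of size $w$, called \emph{blocks}, which cover $\V$ and satisfy:
\begin{itemize}
\item consecutive blocks share at least $w/2$ vertices;
\item the set $\N_l$ of vertices in or adjacent to $\V_l$ meets at most $K$ blocks. In particular, $|\N_l|\le Kw$.
\end{itemize}
Vertices are numbered in order of first appearance, so $\V_1=\{1,\dots,w\}$.

For rings and lines with $r\ge2$, put $h=\lfloor r/2\rfloor$. Take the intervals of $r$ vertices that start at $1,1+h,1+2h,\dots$ and end before $n$, followed by $\{n-r+1,\dots,n\}$. The blocks meeting $\N_l$ start in an arc of at most $4r$ vertices, so there are at most $4r/h+3\le15$ of them. This is an $(r,15)$-chain with the natural numbering.

In this notation the algorithms of \cite{CKST} read as follows. The \emph{spectral estimate} of a block is $\sgn(\bm u)$, where $\bm u$ is a leading eigenvector of $\bm A$ restricted to that block.
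\begin{itemize}
\item \textbf{Spectral-Expanding.} Stage 1 sets $\bm X^{(0)}$ on $\V_1$ to the spectral estimate. Stage 2 sets
\[
X^{(0)}_i=\sgn\Big(\sum\nolimits_{j<i}W_{ij}X_j^{(0)}\Big),\qquad i=w+1,\dots,n.
\]
\item \textbf{Spectral-Stitching.} Stage 1 computes the spectral estimate of every block. For $l=2,3,\dots$, Stage 2 multiplies the estimate of $\V_l$ by the sign of its inner product, over $\V_l\cap\V_{l-1}$, with the already corrected estimate of $\V_{l-1}$. Each $X_i^{(0)}$ is read from the last block containing $i$.
\item \textbf{Refinement.} Stage 3 of both algorithms iterates $\bm X^{(t+1)}=\sgn(\bm W\bm X^{(t)})$.
\end{itemize}

\subsection{Theoretical Guarantees: Rings}

\begin{theorem}\label{thm:ring}
Fix $0<\theta<1/2$ and $0<\epsilon<1$. Let $\mathcal G=\mathcal R_r$ and
\[
m^*=\frac{n\log n}{2H}=\frac{n\log n}{2\left(1-e^{-\mathsf{KL}(0.5\|\theta)}\right)}.
\]
\begin{enumerate}
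\item[(a)] There is a constant $r_0=r_0(\theta,\epsilon)$ with the following property. If $m\ge(1+\epsilon)m^*$ and $r\ge r_0$, then for every $\bm X$, with probability at least
\[
1-r^{-9}-\exp\Big\{-\frac{\epsilon}{1+\epsilon}\cdot\frac{Hm}{n}\Big\},
\]
Spectral-Expanding reaches $\bm X$ or $-\bm X$ within $\lceil\log_2r\rceil$ iterations and stays there. The same holds for Spectral-Stitching if also $r\ge\log n$.
\item[(b)] If $m\le(1-\epsilon)m^*$, then $\inf_\psi P_{\mathrm e}(\psi)\to1$ as $n\to\infty$, for any $r=r(n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1]{CKST}, including the probability bound in its footnote. That theorem assumes $r\gtrsim\log^3n$ for Spectral-Expanding and $r\ge n^{\Omega(1)}$ for Spectral-Stitching. Here $r\to\infty$ and $r\ge\log n$, respectively, suffice for the success probability to tend to one.
\end{remark}

The theorem follows from two statements about general graphs, proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

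\begin{prop}\label{prop:upper}
Fix $\theta$, $K\ge1$, $c_0>0$ and $0<\gamma<1$. Suppose that $\mathcal G$ has a $(w,K)$-chain, that $w$ exceeds a constant depending only on these four parameters, and that $\lambda w\ge c_0\log n$. For Spectral-Stitching, suppose also that $w\ge\log n$. Then with probability at least
\[
1-w^{-9}-\sum\nolimits_v e^{-(1-\gamma)H\lambda d_v},
\]
the algorithm reaches $\bm X$ or $-\bm X$ within $\lceil\log_2w\rceil$ iterations and stays there.
\end{prop}

\begin{prop}\label{prop:lower}
Fix $\theta$ and $\gamma>0$. Let $\U\subseteq\V$ satisfy $|\U|\to\infty$, and let $d_{\U}$ be the maximum degree of the subgraph induced by $\U$. If $\lambda d_{\U}\to0$ and $H\lambda d_v\le(1-\gamma)\log|\U|$ for all $v\in\U$, then $\inf_\psi P_{\mathrm e}(\psi)\to1$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
All vertices have the same degree $d\in[r,2r]$, and $H\lambda d=2Hm/n=(m/m^*)\log n$.

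For (a), apply Proposition~\ref{prop:upper} with $w=r$, $K=15$, $c_0=1/2$ and $\gamma=\epsilon/(2+2\epsilon)$. Since $\log n\le(1-2\gamma)H\lambda d$, the sum over $v$ is at most $e^{-\gamma H\lambda d}=e^{-2\gamma Hm/n}$.

For (b), let $\U$ consist of the multiples of $s=\lceil\log^2n\rceil$. Then $\log|\U|=(1-o(1))\log n$ and $\lambda d_{\U}\le2\lambda r/s=O(1/\log n)$. Apply Proposition~\ref{prop:lower} with $\gamma=\epsilon/2$.
\end{proof}

\subsection{Theoretical Guarantees: Inhomogeneous Graphs}

For lines and grids, it remains only to count the vertices near the boundary. We do this in Appendix~\ref{app:grid}, where we also specify the chain used for grids.

\begin{theorem}\label{thm:grid}
Fix $\theta$, $\epsilon$ and $\beta$, and let $r=\lfloor n^\beta\rfloor$. Put
\[
m^*=\frac{n\log n}{H}\cdot
\begin{cases}
\max\{1/2,\ \beta\}&\text{for lines, }0<\beta<1,\\
\max\{1/2+\beta,\ 4\beta\}&\text{for grids, }0<\beta<1/2.
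\end{cases}
\]
If $m\ge(1+\epsilon)m^*$, both algorithms succeed within $O(\log n)$ iterations with probability tending to one. If $m\le(1-\epsilon)m^*$, then $\inf_\psi P_{\mathrm e}(\psi)\to1$.
\end{theorem}

\begin{remark}
For lines this agrees with \cite[Theorem 2]{CKST}. For grids that theorem has the factor $\max\{1/2,4\beta\}$, which is too small when $\beta<1/6$. Its proof allows only $O(r^2)$ vertices of reduced degree. This accounts for the corners but omits the order $r\sqrt n$ vertices along the sides.
\end{remark}

\section{Discussion}\label{sec:discussion}

The difficulty in analyzing these algorithms is that each estimate depends on the samples later used to update it. A bound that holds for all sign vectors on a neighborhood makes this dependence irrelevant. We prove the bound for the lower triangle of the noise matrix, which is the part that the sequential votes use. Adding the transpose then covers the other two stages. In the achievability proof, the constant $H$ enters only through the vote at a single vertex whose neighbors are all labeled correctly.

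We have not treated the extensions in \cite[Section 4]{CKST} to nonuniform sampling rates, small-world graphs and measurements of more than two vertices. With nonuniform rates the mean of $\bm A$ on a block need not be close to rank one, so Stage 1 would need a further argument.

\appendix

\section{Preliminaries}\label{app:prelim}

Define the \emph{discrepancy} $\disc(\bm M)$ of an $N\times N$ matrix as the least $a$ such that
\[
|\bm x^\top\bm M\bm y|\le a\,(\|\bm x\|_0+\|\bm y\|_0)\qquad\text{for all }\bm x,\bm y\in\{0,\pm1\}^N.
\]
Clearly $\disc(\bm M+\bm M^\top)\le2\disc(\bm M)$. The next two lemmas are proved in Appendix~\ref{app:aux}.

\begin{lem}\label{lem:disc}
Let $\bm M$ be an $N\times N$ matrix with independent entries satisfying
\begin{equation}\label{eq:mgf}
\log\E e^{\pm sM_{ij}}\le\tfrac12\mu s(e^s-1)\qquad\text{for all }s\ge0.
\end{equation}
Then $\PP\{\disc(\bm M)>\eta\mu N\}\le N^{6-\eta^2\mu N/2}$ for $0<\eta\le1$.
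\end{lem}

\begin{lem}\label{lem:norm}
Let $0<a\le b$. If $\bm M$ is symmetric, $\disc(\bm M)\le a$, and each row has $\ell_1$ norm at most $b$, then $\|\bm M\|\le4\sqrt{ab}$.
\end{lem}

To see that Lemma~\ref{lem:disc} applies to the samples, take $\bm X=\one$ and put $g(s)=(1-\theta)e^s+\theta e^{-s}-1$. On an edge,
\[
\E e^{sW_{ij}}=e^{\lambda g(s)},\qquad \E e^{sA_{ij}}=1+pg(s)\le e^{pg(s)},\qquad \E W_{ij}=\lambda\rho,\qquad \E A_{ij}=p\rho.
\]
Comparing power series gives $g(\pm s)\mp\rho s\le e^s-1-s\le\frac12s(e^s-1)$ for $s\ge0$. So the entries of $\bm W-\E\bm W$ and $\bm A-\E\bm A$ satisfy \eqref{eq:mgf} with $\mu=\lambda$ and $\mu=p$, respectively. Note also that $g(-\tau)=-H$.

\section{Performance Guarantees of the Two Algorithms}\label{app:upper}

This appendix proves Proposition~\ref{prop:upper}. Multiplying each sample on $(i,j)$ by $X_iX_j$, and each estimate at $i$ by $X_i$, turns a run of either algorithm into another run, possibly with different tie-breaking. We may therefore assume $\bm X=\one$. We take $K$ to be an integer and fix the constants
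\[
\delta=\frac{\gamma H}{2\tau},\qquad \alpha=\frac{\min\{\delta,1\}}{8K},\qquad c_1=\frac{\min\{c_0,1\}}2,\qquad B=3+\frac{12}{c_1},\qquad \eta=\frac1{2B}\Big(\frac{\alpha\rho}{16K}\Big)^2 .
\]
In particular, $\eta\le\alpha\rho/(16K)\le\delta/(16K)$. For $\bm z\in\{\pm1\}^n$, let $\err(\bm z)$ be the largest number of entries $-1$ in any block. We show that Stages 1 and 2 give $\err(\bm X^{(0)})\le\alpha w$, and that every later iteration halves $\err$.

\subsection{Three properties of the samples}

Let $\bm L$ be the strictly lower triangular part of $\bm W-\E\bm W$. We claim that the following hold together with the probability stated in Proposition~\ref{prop:upper}.
\begin{enumerate}
\item[(P1)] $(\bm W\one)_v\ge\delta\lambda w$ for every vertex $v$.
\item[(P2)] For every $l$, the restriction of $\bm L$ to $\N_l\times\N_l$ has discrepancy at most $\eta\lambda w$.
\item[(P3)] On every block used in Stage 1, the restriction $\bm M$ of $\bm A-\E\bm A$ has discrepancy at most $2\eta pw$, and its rows have $\ell_1$ norm at most $Bpw$.
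\end{enumerate}

By Markov's inequality for $e^{-\tau(\bm W\one)_v}$, (P1) fails at $v$ with probability at most $e^{\tau\delta\lambda w-H\lambda d_v}$. This is at most $e^{-(1-\gamma)H\lambda d_v}$, because $d_v\ge w-1\ge w/2$.

For (P2), pad the restriction with zeros to size $Kw$ and apply Lemma~\ref{lem:disc} with $\eta/K$ in place of $\eta$. Since $\lambda w\ge c_0\log n$, the failure probability for each $l$ is at most $(Kw)^{6-\eta^2\lambda w/(2K)}\le n^{-\Omega(\log w)}\le n^{-11}$ for large $w$.

For (P3), put $R=w$ for Spectral-Expanding and $R=n$ for Spectral-Stitching. At most $R$ blocks are used, and $pw\ge\frac12\min\{\lambda w,w\}\ge c_1\log R$. By Lemma~\ref{lem:disc} for the lower triangle of $\bm M$, the discrepancy bound fails on a given block with probability at most $w^{6-\eta^2pw/2}\le R^{-11}$ for large $w$. The $\ell_1$ norm of a row is at most $D+pw$, where $D\sim\mathsf{Binomial}(w-1,p)$ counts its sampled pairs. As $\E e^D\le e^{2pw}$, it exceeds $Bpw$ with probability at most $e^{-(B-3)pw}\le R^{-12}$. There are at most $R^2$ rows in all.

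Thus (P2) and (P3) fail with total probability at most $3w^{-10}\le w^{-9}$, which proves the claim. \emph{The rest of this appendix assumes (P1)--(P3) and is deterministic.}

\subsection{Stage 1 nearly recovers a block, up to sign}

On a block, $\bm A=p\rho(\one\one^\top-\bm I)+\bm M$. By (P3) and Lemma~\ref{lem:norm},
\[
\|\bm M\|\le4\sqrt{2\eta B}\,pw=\frac{\alpha\rho\,pw}{4K}.
\]
A leading unit eigenvector $\bm u$ has Rayleigh quotient at least that of $\one/\sqrt w$. Hence
\[
\langle\one,\bm u\rangle^2\ge w-\frac{2\|\bm M\|}{p\rho}\ge w-\frac{\alpha w}{2K}.
\]
Let $\sigma=\sgn\langle\one,\bm u\rangle$. Dropping the terms with $\sigma u_i\le0$ and applying Cauchy--Schwarz gives $\langle\one,\bm u\rangle^2\le|\{i:\sigma u_i>0\}|$. So the spectral estimate equals $\sigma$ at all but at most $\alpha w/(2K)$ vertices of the block. Negating the entire run if necessary, we assume $\sigma=+1$ for $\V_1$.

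\subsection{Stage 2 leaves at most $\alpha w$ errors in each block}

\textbf{Spectral-Stitching.} Consider consecutive blocks with signs $\sigma$ and $\sigma'$. They share at least $w/2$ vertices, and the product of their estimates differs from $\sigma\sigma'$ on at most $\alpha w/K<w/4$ of these. The inner product therefore has sign $\sigma\sigma'$. By induction, every corrected estimate has at most $\alpha w/(2K)$ entries $-1$. Each block meets at most $K$ blocks, so $\err(\bm X^{(0)})\le\alpha w$.

\medskip\noindent
\textbf{Spectral-Expanding.} Write $\bm z=\bm X^{(0)}$. We prove by induction on $i$ that each block has at most $\alpha w$ errors among the vertices $1,\dots,i$. Stage 1 covers $i\le w$.

Assume the claim for $i-1$, and let $w<j\le i$. The first block containing $j$ shares at least $w/2$ vertices with its predecessor, so $j$ has at least $w/2$ earlier neighbors. By the induction hypothesis, at most $K\alpha w\le w/8$ of its earlier neighbors are wrong. Their estimates thus sum to at least $w/4$, and the vote at $j$ satisfies
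\[
\sum\nolimits_{k<j}W_{jk}z_k\ge\lambda\rho w/4+(\bm L\bm z)_j .
\]
Now fix a block $\V_l$, and let $S$ be the set of wrong vertices $j\in\V_l$ with $w<j\le i$. Their votes are nonpositive and involve only coordinates in $\N_l$. Summing over $S$ and using (P2),
\[
|S|\,\lambda\rho w/4\le|\one_S^\top\bm L\bm z|\le\eta\lambda w\,(|S|+|\N_l|)\le2K\eta\lambda w^2 .
\]
Hence $|S|\le8K\eta w/\rho\le\alpha w/2$. Stage 1 contributes at most $\alpha w/2$ further errors, which completes the induction.

\subsection{Stage 3 achieves exact recovery}

Suppose $\err(\bm z)\le\alpha w$, and fix a block $\V_l$. Let $T$ be the set of errors of $\bm z$ in $\N_l$, so that $|T|\le K\err(\bm z)\le\delta w/8$. Let $S$ be the set of errors of $\sgn(\bm W\bm z)$ in $\V_l$. For $i\in S$,
\[
0\ge(\bm W\bm z)_i=(\bm W\one)_i-2(\bm W\one_T)_i,
\]
so $(\bm W\one_T)_i\ge\delta\lambda w/2$ by (P1). Sum over $S$, write $\bm W=\E\bm W+\bm L+\bm L^\top$, and use (P2):
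\[
\frac\delta2|S|\le\frac{\one_S^\top\bm W\one_T}{\lambda w}\le\frac{|S||T|}{w}+2\eta(|S|+|T|)\le\frac\delta4|S|+\frac\delta8\err(\bm z).
\]
Thus $|S|\le\err(\bm z)/2$ for every block. It follows that $\err(\bm X^{(t)})\le2^{-t}\alpha w$ for all $t$. This is less than $1$ once $t\ge\log_2w$, which proves Proposition~\ref{prop:upper}. \qed

\section{Minimax Lower Bound}\label{app:lower}

This appendix proves Proposition~\ref{prop:lower}. It suffices to show that the success probability tends to zero, uniformly in $\psi$, when $\bm X$ is uniformly distributed.

The posterior probability of $\bm z$ is proportional to $\exp(\tau\sum_{i<j}W_{ij}z_iz_j)$. Call a vertex $v$ a \emph{tie} of $\bm z$ if $(\bm W\bm z)_v=0$. Flipping a tie leaves the posterior unchanged. So if $\bm z$ has at least $k$ ties and $n\ge3$, the pair $\{\pm\bm z\}$ has posterior probability at most $1/k$. Since $\bm z$ and $-\bm z$ have the same ties, every estimator satisfies
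\begin{equation}\label{eq:ties}
\PP\{\psi=\pm\bm X\}\le1/k+\PP\{\bm X\text{ has fewer than }k\text{ ties}\}.
\end{equation}
We show that the last term tends to zero for each fixed $k$. By symmetry, we may compute it for $\bm X=\one$.

The variables $Z_v=\sum_{j\notin\U}W_{vj}$, $v\in\U$, are independent. Each is a difference of independent Poisson variables with means $(1-\theta)\mu$ and $\theta\mu$, for some $\mu=\mu_v\le\lambda d_v$. Let $\pi$ be the Poisson distribution with mean $\nu=\mu\sqrt{\theta(1-\theta)}\le\mu/2$. By Markov's inequality, $\pi$ puts mass at least $1/2$ on the integers in $[0,\mu]$. Cauchy--Schwarz then gives
\[
\PP\{Z_v=0\}=e^{-\mu}\sum_{j\ge0}\frac{\nu^{2j}}{(j!)^2}=e^{-H\mu}\sum_{j\ge0}\pi_j^2\ge\frac{e^{-H\mu}}{4(\mu+1)}\ge\frac{|\U|^{\gamma-1}}{4(H^{-1}\log|\U|+1)} .
\]
The sum of these probabilities over $\U$ tends to infinity. By independence and Chebyshev's inequality, at least $k$ of the $Z_v$ vanish with probability $1-o(1)$.

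Select the first $k$ such vertices. This selection is independent of the samples inside $\U$, so the probability that any of those samples touches a selected vertex is at most $k\lambda d_{\U}=o(1)$. If none does, all $k$ vertices are ties. Letting $n\to\infty$ and then $k\to\infty$ in \eqref{eq:ties} completes the proof. \qed

\section{Lines and Grids}\label{app:grid}

This appendix proves Theorem~\ref{thm:grid} and is not needed for Theorem~\ref{thm:ring}. For lines, use the chain of Section~\ref{sec:alg}. For grids, cover $\{1,\dots,\sqrt n\}$ in the same way by intervals of $\lfloor r/2\rfloor$ points. Take as blocks all products of two such intervals, listed row by row in alternating directions. These are cliques, and they form a $(\lfloor r/2\rfloor^2,O(1))$-chain. In both cases $w$ has the same order as the maximum degree $d$.

A vertex within distance $r$ of exactly $j$ ends of the line, or $j$ sides of the grid, has degree at least $2^{-j}d$. There are $O(n^{a_j})$ such vertices, where
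\[
(a_0,a_1)=(1,\beta)\ \text{ for lines},\qquad(a_0,a_1,a_2)=(1,\tfrac12+\beta,2\beta)\ \text{ for grids}.
\]
In particular, $|\mathcal E|=(1-o(1))nd/2$. With $a^*=\max_j2^ja_j$, we have $m^*=a^*n\log n/(2H)$ and hence
\[
H\lambda d=(1+o(1))\,(m/m^*)\,a^*\log n.
\]

If $m\ge(1+\epsilon)m^*$, choose $\gamma$ with $(1-\gamma)(1+\epsilon)>1$. Proposition~\ref{prop:upper} applies, and its sum is at most $\sum_jn^{a_j[1-(1-\gamma)(1+\epsilon)]+o(1)}\to0$.

If $m\le(1-\epsilon)m^*$, choose $j$ with $2^ja_j=a^*$. Let $\U$ consist of the vertices whose coordinates are all multiples of $\lceil\log^2n\rceil$ and whose first $j$ coordinates are at most $r/\log n$. Then $|\U|=n^{a_j-o(1)}$, each $v\in\U$ has $d_v\le(2^{-j}+o(1))d$, and $\lambda d_{\U}=O(\lambda d/\log^2n)\to0$. Proposition~\ref{prop:lower} applies with $\gamma=\epsilon/2$. \qed

\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:disc}}

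We may assume $\eta^2\mu N/2\ge6$, since otherwise the bound is trivial. Fix $\bm x,\bm y\in\{0,\pm1\}^N$ whose supports have a union of size $k\ge1$. Put $q=N/k\ge1$ and $s=\log(1+\eta q)$, so that $s\ge\eta\log(1+q)$ by concavity. The quantity $\bm x^\top\bm M\bm y$ is a sum of at most $k^2$ independent terms $\pm M_{ij}$. By Markov's inequality and \eqref{eq:mgf},
\[
\PP\{\bm x^\top\bm M\bm y>\eta\mu Nk\}\le\exp\big(\tfrac12k^2\mu s\eta q-s\eta\mu Nk\big)=e^{-s\eta\mu Nk/2}\le(1+q)^{-k\eta^2\mu N/2}.
\]
There are at most $\binom Nk9^k\le(9eq)^k\le(1+q)^{5k}$ such pairs, because $(1+q)^5\ge32q$. Since $(1+q)^k\ge N$, their total contribution is at most $N^{5-\eta^2\mu N/2}$. Sum over $k=1,\dots,N$. The lemma follows because $k\le\|\bm x\|_0+\|\bm y\|_0$ and the family of pairs is closed under $\bm x\mapsto-\bm x$. \qed

\subsection{Proof of Lemma~\ref{lem:norm}}

Let $\bm u$ be an eigenvector whose eigenvalue has modulus $\|\bm M\|$. For $t>0$, let $\bm x_t$ have $i$th entry $\sgn(u_i)$ if $|u_i|\ge t$ and $0$ otherwise. Then $\bm u=\int_0^\infty\bm x_t\,dt$. Rescale $\bm u$ so that $t^2\|\bm x_t\|_0$ attains its maximum at $t=1$, and put $k=\|\bm x_1\|_0\ge1$. Then $\bm x_1^\top\bm u\ge k$, and $\|\bm x_t\|_0\le k/t^2$ for all $t$. The row, discrepancy and column bounds give, in that order, the three terms in
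\[
k\|\bm M\|\le|\bm x_1^\top\bm M\bm u|\le\int_0^\infty|\bm x_1^\top\bm M\bm x_t|\,dt\le k\int_0^\infty\min\{b,\ a(1+t^{-2}),\ bt^{-2}\}\,dt .
\]
Let $t_0=\sqrt{a/b}\le1$. Use the three terms on $(0,t_0)$, $(t_0,1/t_0)$ and $(1/t_0,\infty)$, respectively. The last integral is then at most $bt_0+2a/t_0+bt_0=4\sqrt{ab}$. \qed

\end{document}
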